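\documentclass[11pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\bk{{\bm k}}
\def\br{{\bm r}}
\def\bA{{\bm A}}
\def\TT{\mathbb{T}}
\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\cK{\mathcal{K}}
\def\cF{\mathcal{F}}

\title[Symmetry-Adapted $n$-Correlations with One Division]{Recursive Evaluation of Symmetry-Adapted $n$-Correlations with One Division: Sharp Orders for the Number of Auxiliary Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Recursive evaluation of the atomic cluster expansion spends one product on each basis function and further products on auxiliary nodes. At total degree $D$ and fixed correlation order $\nu\ge 3$, the construction of Kaliuzhnyi and Ortner uses $O(D^{d\lceil\nu/2\rceil})$ auxiliary nodes, where $d=1,2,3$ for the torus, $SO(2)$ and $O(3)$. We determine the minimal number, up to absolute constants, when every node may be a product or a quotient of two earlier nodes. For all $\nu\ge3$ it is $\Theta(D^2)$ for $SO(2)$ and $\Theta(D^3)$ for $O(3)$. For the torus it is $\Theta(D^2/\log D)$ if $\nu=3$ and $\Theta(D+D^2/\nu^3)$ if $\nu\ge4$. The order $\nu$ may grow arbitrarily with $D$. The constructions use a single division, whose denominator must be non-zero. The lower bounds allow any number of divisions, but no additions.
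\end{abstract}

\maketitle

\section{Introduction}

Many models in scientific machine learning describe a property of a particle system by a polynomial that is invariant under permutations and rotations. In the atomic cluster expansion (ACE) \cite{Drautz,Dusson,PACE} such a polynomial is evaluated in the form
\begin{equation}\label{eq:ace}
  \varphi=\sum_{\bk\in\cK}c_\bk\bA_\bk,\qquad
  \bA_\bk=\prod_t A_{k_t},\qquad
  A_k=\sum_j\phi_k(\br_j).
\end{equation}
The one-particle features $A_k$ are few and the correlations $\bA_\bk$ are many, so one would like to spend only one multiplication on each correlation. We refer to \cite{Review} for a recent account of efficiency in this class of models.

The recursive evaluator of \cite{Dusson,PACE} forms each $\bA_\bk$ from two earlier monomials. Symmetry gets in its way: the factors of an invariant monomial are usually not invariant, and they have to be computed as \emph{auxiliary nodes}. Kaliuzhnyi and Ortner \cite{KO} analysed this overhead for the torus $\TT$, for $SO(2)$ and for $O(3)$, to which we assign $d=1,2,3$. For total degree $D$ and fixed correlation order $\nu$, their best scheme inserts $O(D^{d\lceil\nu/2\rceil})$ auxiliary nodes. They also point out that for $\TT$ and $\nu=3$ no scheme of products avoids one auxiliary node per independent basis function, and they leave open what happens when $\nu$ and $D$ grow together.

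The present work determines how far these bounds can be lowered if the recursion may also divide. Two invariant monomials of the same order do not divide one another, but their ratio is invariant, and one ratio can link very many pairs of basis functions. We show that a single division, performed once for each set of features, removes the dependence of the exponent on $\nu$. For $O(3)$ and $\nu=6$, for example, the overhead falls from $D^9$ to $D^3$, and it stays of order $D^3$ however large $\nu$ becomes. On the torus with $\nu=3$, where the overhead is otherwise as large as the basis, it becomes a fraction $\Theta(1/\log D)$ of the basis. For all three groups and every $\nu\ge3$ we prove a matching lower bound against all graphs of products and quotients.

In the language of algebraic complexity, we pass from vector addition chains \cite{Pippenger} to addition--subtraction chains \cite{MO}. Cancellation is known to shorten such computations for suitably constructed matrices \cite{BF,JS}. Our question is of a finer kind, since it concerns only the excess over one operation per output, for a prescribed family of outputs. Several of our tools are borrowed. Linking lattice points by a small set of moves is the idea behind Markov bases \cite{DS}, and invariant Laurent monomials are used for algorithms on torus orbits in \cite{BDMWW}. Many reciprocals are obtained from one division by Montgomery's method \cite{Montgomery}. The construction for $\nu=3$ adapts an idea from the shift protocol of Pudl\'ak, R\"odl and Sgall \cite{PRS}, in which one variable is recovered from two sums whose other terms cancel, and it uses Ruzsa's covering of the integers by translates of the powers of two \cite{Ruzsa}. We are not aware of earlier bounds for the ACE recursion with quotients.

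\section{The ACE Model}

\subsection{Invariant Basis Functions}
We use the setting of \cite{KO} and treat the $A_k$ as independent indeterminates. The one-particle indices and their degrees are
\[
\begin{array}{llll}
G=\TT:& k=m, & \deg k=|m|, & d=1,\\
G=SO(2):& k=(n,m), & \deg k=n+|m|, & d=2,\\
G=O(3):& k=(n,l,m),\ |m|\le l,\quad & \deg k=n+l,\quad & d=3,
\end{array}
\]
with integers $n,l\ge0$ and $m\in\ZZ$. We call $m$ the \emph{charge} of $k$. There are $\Theta(D^d)$ indices of degree at most $D$, and $O(D^{d-1})$ of these have any given charge.

A multiset $\bk=[k_1,\dots,k_\mu]$ has \emph{order} $\mu$. Its degree and charge are the sums of those of its entries. It is \emph{invariant} if its charge is zero and, for $O(3)$, if also $\sum_t l_t$ is even. It is \emph{independent} if it is invariant and is not the union of two non-empty invariant multisets. The total degree basis is
\[
  \cK_G(\le\nu,D):=\{\bk \text{ invariant}\,:\,1\le \text{order of }\bk\le\nu,\ \deg\bk\le D\}.
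\]
For fixed $\nu\ge3$ it has $\Theta(D^{d\nu-1})$ elements \cite[\S 5]{KO}.

\subsection{Sparse Polynomials}
One of our constructions applies to other truncations as well.

\begin{definition}
A finite set $\cK$ of non-empty invariant multisets is \emph{monotone} if it contains every non-empty invariant multiset that arises from one of its members by deleting entries and by lowering $n$, $l$ or $|m|$ in the remaining entries.
\end{definition}

Monotone sets include the $\ell^p$ grids of \cite[\S2.5]{KO} for $0<p\le\infty$ with bounded order. They also include weighted degrees and separate cut-offs for the radial and angular indices.

\subsection{Recursive Evaluation with Quotients}
We identify a Laurent monomial $\prod_kA_k^{u_k}$ with its integer exponent vector $u$. Multisets are the non-negative vectors, products are sums, and quotients are differences. Order, degree, charge and $\sum l$ extend linearly, so the invariant vectors form a group. We write $|u|$ for the order of a multiset, $\chi(u)$ for the charge, and $u=u_+-u_-$ for the splitting into positive and negative parts. Inequalities between vectors hold coordinatewise.

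The \emph{inputs} are the unit vectors of a finite set of indices containing all those that occur in $\cK$. For $\cK_G(\le\nu,D)$ we take all indices of degree at most $D$.

\begin{definition}
A \emph{computational graph} for $\cK$ is a sequence of distinct vectors, called nodes, that contains $\cK$. It starts with $0$ (the constant $1$) and the inputs. Each later node is the sum or the difference of two earlier, possibly equal, nodes. The elements of $\cK$ are the \emph{targets}, and the later nodes that are not targets are \emph{auxiliary}.
\end{definition}

The number of arithmetic operations is therefore the number of targets of order at least two plus the number of auxiliary nodes. A step that repeats an earlier node can be omitted, so we may ignore coincidences when we prove upper bounds.

Let $\alpha^{j}_G(\nu,D)$ be the least number of auxiliary nodes in a graph for $\cK_G(\le\nu,D)$ with at most $j$ divisions, where $0\le j\le\infty$. The graphs of \cite{KO} are those with $j=0$.

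\section{Summary of Main Results}

\subsection{Graphs Without Division}
As a baseline we record an elementary count. It shows that the exponents of \cite[Theorem 3.3]{KO} cannot be lowered by products alone.

\begin{proposition}\label{prop:nodiv}
For fixed $\nu\ge3$ we have $\alpha^0_G(\nu,D)=\Theta(D^{d\lceil\nu/2\rceil})$ as $D\to\infty$.
\end{proposition}

\subsection{Insertion with One Division}
For $G=O(3)$ the \emph{reduced} indices are
\[
  \kappa(m,\epsilon):=(0,|m|+\epsilon,m),\qquad m\in\ZZ,\quad \epsilon\in\{0,1\}.
\]
For $SO(2)$ and $\TT$ only $\epsilon=0$ is used, with $\kappa(m,0):=(0,m)$ and $\kappa(m,0):=m$ respectively. Let $\bar k$ be the reduced index with the same charge as $k$ and, for $O(3)$, the same parity of $l$.

Algorithm~\ref{alg} obtains a basis function from a simpler one, usually of the same order, by multiplying with a tabulated ratio.

\begin{algorithm}
\DontPrintSemicolon
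\caption{\textit{Insert}$(\bk)$ with tabulated ratios\label{alg}}
\lIf{$\bk$ is already a node}{\Return}
\uIf{$\bk$ has an entry $k\ne\bar k$}{
  obtain $\bk'$ by replacing this entry with $\bar k$\;
  \textit{Insert}$(\bk')$ and set $\bA_\bk=\bA_{\bk'}\cdot(A_k/A_{\bar k})$\;
}
\uElseIf{$\bk$ has entries $\kappa(a,\epsilon)$ and $\kappa(-b,\epsilon')$ with $a,b\ge1$}{
  put $c=\min(a,b)$ and obtain $\bk'$ by replacing them with $\kappa(a-c,\epsilon)$, $\kappa(c-b,\epsilon')$\;
  \textit{Insert}$(\bk')$ and set $\bA_\bk=\bA_{\bk'}\cdot\Big(\dfrac{A_{\kappa(a,\epsilon)}}{A_{\kappa(a-c,\epsilon)}}\cdot\dfrac{A_{\kappa(-b,\epsilon')}}{A_{\kappa(c-b,\epsilon')}}\Big)$\;
}
\Else{
  split $\bk$ into two inputs or into two targets, insert these, and multiply\;
}
\end{algorithm}

\begin{theorem}[Complexity of Algorithm \ref{alg}]\label{th:mono}
Let $G\in\{\TT,SO(2),O(3)\}$ and let $\cK$ be monotone. Suppose that $B$ one-particle indices occur in $\cK$, all with $|m|\le M$. Then Algorithm~\ref{alg}, together with its table of ratios, gives a graph for $\cK$ with at most one division and at most
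\[
  B+6(M+1)^2
\]
auxiliary nodes.
\end{theorem}

Neither the correlation order nor the size of $\cK$ enters this bound.

\begin{remark}
A graph is an identity between Laurent monomials, and it can be evaluated whenever the inverted features are non-zero. If some of them vanish, one may replace them by $1$ and set to zero the basis functions that contain them. This gives the correct values at the price of a test for zero.
\end{remark}

\subsection{The Optimal Number of Auxiliary Nodes}
Our main result determines the order of the overhead uniformly in both parameters.

\begin{theorem}[Optimal overhead with division]\label{th:main}
There are absolute constants $c,C,D_0>0$ such that, for all $D\ge D_0$ and all $\nu\ge3$,
\[
  c\,\omega_G(\nu,D)\le\alpha^\infty_G(\nu,D)\le\alpha^1_G(\nu,D)\le C\,\omega_G(\nu,D),
\]
where
\[
  \omega_G(\nu,D):=
  \begin{cases}
    D^2/\log D, & G=\TT,\ \nu=3,\\
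    D+D^2/\nu^3, & G=\TT,\ \nu\ge4,\\
    D^2, & G=SO(2),\\
    D^3, & G=O(3).
  \end{cases}
\]
\end{theorem}

Thus Algorithm~\ref{alg} is optimal up to a constant for the total degree bases of $SO(2)$ and $O(3)$. For every group, further divisions save at most a constant factor.

It is instructive to compare with \cite[Theorem 3.3]{KO}. There the proportion of auxiliary nodes is $O(D^{1-dn})$ for fixed $\nu$ and a parameter $n\le\nu/2$. With one division the optimal proportion is $\Theta(D^{1-dn})$ with $n=\nu-1$ for $SO(2)$ and $O(3)$, and with $n=\nu-2$ for $\TT$ and $\nu\ge4$. Among fixed orders $\nu\ge3$, the pair $G=\TT$, $\nu=4$ is the only one for which division does not lower the order of growth.

\begin{remark}
On the torus the overhead is not monotone in $\nu$. It rises from $D^2/\log D$ at $\nu=3$ to $D^2$ at $\nu=4$. It then decreases in order, although the basis grows, and settles at $D$ once $\nu$ reaches $D^{1/3}$. So the balance between $\nu$ and $D$ does matter here, as anticipated for product graphs in \cite[Remark 3.1]{KO}.
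\end{remark}

\begin{remark}
For $G=\TT$ and $\nu=3$ the basis is essentially the bispectrum $A_aA_bA_{-a-b}$. By \cite[Theorem 3.2(ii) and \S3.4]{KO}, product graphs need asymptotically two operations per basis function. With one division, $1+\Theta(1/\log D)$ operations per basis function are necessary and sufficient.
\end{remark}

\section{Conclusions}
The growth of the ACE overhead with the correlation order comes from the restriction to products. After one division, a table of ratios whose size has the order of the one-particle basis suffices for $SO(2)$ and $O(3)$ at every correlation order. Theorem~\ref{th:main} shows that, for total degree bases, no graph of products and quotients improves on our constructions by more than a constant factor in the number of auxiliary nodes.

We have not determined the leading constants, and the lower bounds do not cover circuits with additions. Our results count operations for the values of the basis functions. Running times, and the accuracy of derivatives when an inverted feature is small, would have to be studied numerically.

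\section{Proofs}

\subsection{Graphs Without Division}

\begin{proof}[Proof of Proposition \ref{prop:nodiv}]
For the upper bound, compute all multisets of order at most $\lceil\nu/2\rceil$ and degree at most $D$. Every target is one of these or a product of two of them.

For the lower bound, consider the targets of order $\nu$ with $\nu-1$ positive charges. There are $\Omega(D^{d\nu-1})$ of them: take the positive charges at most $D/(2\nu^2)$, all $n_t\le D/(4\nu)$, and all $l_t$ even in $[D/(2\nu),3D/(4\nu)]$. Without division, each of them is the sum of two non-empty multisets of non-zero charge. The longer one has order at least two and is auxiliary. Once it is fixed, the other has a prescribed charge and order at most $\lfloor\nu/2\rfloor$, which leaves $O(D^{d\lfloor\nu/2\rfloor-1})$ possibilities. Dividing the two counts gives the claim.
\end{proof}

\subsection{Monotone Index Sets}

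\begin{lemma}[Montgomery \cite{Montgomery}]\label{lem:inv}
The reciprocals of $N\ge1$ inputs can be computed with one division and $3(N-1)$ products.
\end{lemma}

\begin{proof}
Call the inputs $z_1,\dots,z_N$. Form $P_i=z_1\cdots z_i$ successively and invert $P_N$. For $i=N,\dots,2$ set $z_i^{-1}=P_i^{-1}P_{i-1}$ and $P_{i-1}^{-1}=P_i^{-1}z_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mono}]
Both replacements in Algorithm~\ref{alg} preserve the charge of $\bk$, change $\sum l$ by an even number, and increase no $n$, $l$ or $|m|$. Hence $\bk'\in\cK$. The first replacement lowers the number of non-reduced entries. The second keeps all entries reduced and lowers the number of entries with non-zero charge.

If neither applies, then all charges vanish, because they sum to zero. So $\bk$ consists of copies of $\kappa(0,0)$ and an even number of copies of $\kappa(0,1)$, and it has order at least two since it is not an input. If $\bk=[\kappa(0,1),\kappa(0,1)]$, it splits into two inputs. Otherwise we split off $[\kappa(0,0)]$ or $[\kappa(0,1),\kappa(0,1)]$, and both parts are targets by monotonicity. The recursion therefore terminates, and each target costs one product once the table is available.

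Let $N\le2(2M+1)$ be the number of reduced indices that occur in $\cK$. The table is computed in four stages:
\begin{itemize}
\item the reciprocals of these $N$ inputs, in at most $3N$ steps by Lemma~\ref{lem:inv};
\item the $B-N$ ratios $A_k/A_{\bar k}$ with $k\ne\bar k$;
\item the ratios $A_{\kappa(\pm a,\epsilon)}/A_{\kappa(\pm a',\epsilon)}$ with equal signs, $0\le a'<a\le M$, and both indices occurring in $\cK$, of which there are at most $2M(M+1)$;
\item the products of two such ratios used in the second replacement, which depend only on $(a,b,\epsilon,\epsilon')$ and number at most $4M^2$.
\end{itemize}
Each entry in the last three stages costs one product. The total is at most $B+6M^2+10M+4\le B+6(M+1)^2$.
\end{proof}

For $\cK_G(\le\nu,D)$ we have $B=O(D^d)$ and $M\le D/2$. This proves the upper bounds in Theorem~\ref{th:main} for $SO(2)$ and $O(3)$.

\subsection{\texorpdfstring{$\TT$}{T}-Invariance: Constructions}
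From now on $M:=\lfloor D/2\rfloor$ and $D$ is large. All entries of a target for $\TT$ lie in $[-M,M]$. In both constructions we first compute $A_m^{-1}$ for $1\le|m|\le M$ by Lemma~\ref{lem:inv}, in $O(D)$ steps. A target of order at least two with a zero entry is $A_0$ times a shorter target, and $[h,-h]$ is a product of two inputs. It remains to treat the targets of order at least three without zero entries.

\begin{lemma}
For all $\nu\ge3$ we have $\alpha^1_\TT(\nu,D)=O(D+D^2/\nu^3)$.
\end{lemma}

\begin{proof}
Consider the pairs $1\le a\le b$ with $a+b\le M$ such that
\[
  a=1,\qquad\text{or}\qquad b\le 2D/\nu\ \text{ and }\ b-a\le12D/\nu^2 .
\]
There are $O(D+D^2/\nu^3)$ of them. For each pair, tabulate $A_aA_b/A_{a+b}$, its reciprocal, and the same two monomials with negated indices. Each costs two products.

Call two targets without zero entries \emph{adjacent} if their ratio is in the table. We claim that each such target is connected to one of the form $[h,-h]$. The lemma follows, since we can then compute the targets along a spanning forest with one product each. It suffices to connect every target of order $\mu\ge3$ to one of order $\mu-1$. None of the moves below changes the degree.

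If $\mu<\nu$, take two entries of equal sign, say $a,b>0$. While $a>1$, apply
\[
  [a,b]\to[a-1,1,b]\to[a-1,b+1],
\]
which never raises the order above $\nu$. When $a=1$, merge the two entries.

If $\mu=\nu$, one sign, say the positive one, is carried by $j\ge\max(2,\nu/2)$ entries $a_1\le\dots\le a_j$, with sum at most $D/2$. Put $i=\lfloor j/2\rfloor+1$. The list $a_i,\dots,a_j$ has at least $\nu/4$ terms, so $a_i\le2D/\nu$. Between $a_1$ and $a_i$ there are $\lfloor j/2\rfloor\ge\nu/6$ gaps, so one gap is at most $12D/\nu^2$. The two entries that bound this gap can be merged.
\end{proof}

For $\nu=3$ a ratio of two targets is too rarely reusable, as the lower bound will show. We use instead two factors with a large common part that cancels.

\begin{lemma}
We have $\alpha^1_\TT(3,D)=O(D^2/\log D)$.
\end{lemma}

\begin{proof}
By symmetry it suffices to compute $A_aA_bA_{-c}$ for $a,b\ge1$ and $c=a+b\le M$. Let $q$ be the largest power of $3$ with $2^q\le M$, so that $q>\frac13\log_2M$.

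\emph{Step 1: covering the values of $b$.} This step is Ruzsa's \cite{Ruzsa}. Since $2$ is a primitive root modulo every power of $3$, the numbers $2^i$ with $0\le i<q$ represent all units modulo $q$. One of $b$ and $b-1$ is a unit. Hence every $b\in[1,M]$ can be written as
\[
  b=t+2^i,\qquad 0\le i<q,\qquad
  t\in T:=\{t\in[-M,M]: t\equiv0\text{ or }1 \bmod q\},
\]
and $\#T=O(M/\log M)$.

\emph{Step 2: three shifts.} We use the familiar one-third shift for dyadic intervals. Let $\Sigma$ consist of $0$ and the two $q$-digit binary words with alternating digits. We claim that for every integer $a\ge0$ and every $i<q$ there is $\sigma\in\Sigma$ such that digit $i$ of $a+\sigma$ is zero.

Modulo $Q=2^{i+1}$ the elements of $\Sigma$ are $0$, $\lambda$ and $Q-1-\lambda$, where $\lambda=\lfloor Q/3\rfloor$. The cyclic gaps between them are $\lambda$, $Q-1-2\lambda$ and $\lambda+1$, and each is at most $Q/2$. So $a+\Sigma$ meets every run of $Q/2$ consecutive residues. In particular it meets $[0,Q/2)$, which is the claim.

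\emph{Step 3: the auxiliary nodes.} Put $z_m=A_m$ for $1\le m\le M$ and $z_m=1$ otherwise. For $t\in T$ and a residue $u$ modulo $2^q$ with binary digits $u_0,\dots,u_{q-1}$, let
\[
  S_t(u):=\prod_{i\,:\,u_i=1}z_{t+2^i}.
\]
For a given $t$, all $S_t(u)$ and $S_t(u)^{-1}$ are computed with at most $2\cdot2^q\le2M$ products, by adding one digit at a time. A further $6M$ products give
\[
  U_{t,\sigma}(a):=A_a\,S_t(a+\sigma)^{-1},\qquad
  V_{t,\sigma}(c):=A_{-c}\,S_t(c-t+\sigma)
\]
for all $\sigma\in\Sigma$ and $1\le a,c\le M$. Over all $t$ this amounts to $O(M^2/\log M)$ products.

\emph{Step 4: the targets.} Given $a$, $b$ and $c=a+b$, choose $t,i$ by Step 1 and $\sigma$ by Step 2. Then $c-t+\sigma=(a+\sigma)+2^i$, and this addition has no carry. Therefore $S_t(c-t+\sigma)=S_t(a+\sigma)A_b$, and
\[
  U_{t,\sigma}(a)\,V_{t,\sigma}(c)=A_aA_bA_{-c}. \qedhere
\]
\end{proof}

\subsection{Three Types of Steps}\label{sec:types}
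We turn to the lower bounds. Fix a graph for $\cK_G(\le\nu,D)$ with $\alpha$ auxiliary nodes and any number of divisions. Let $X$ consist of all nodes that are not targets, together with their negatives. Then
\begin{equation}\label{eq:X}
  \#X\le2\alpha+O(D^d).
\end{equation}
A step that produces a target $x$ has one of the following forms, where $y$ and $z$ are earlier targets:
\[
  \text{(I)}\ \ x=u-v,\ \ u,v\in X;\qquad
  \text{(II}^\pm\text{)}\ \ x=\rho\pm y,\ \ \rho\in X;\qquad
  \text{(III)}\ \ x=y\pm z.
\]
In type II the vector $\rho$ is invariant and non-zero. Every invariant input is a target, so $\rho$ or $-\rho$ is then an auxiliary node.

\subsection{\texorpdfstring{$SO(2)$- and $O(3)$}{SO(2)- and O(3)}-Invariance: Lower Bounds}
A target of order three can be obtained by dividing a longer target. We therefore look at the first target that contains it.

\begin{lemma}
For $G=SO(2),O(3)$ and all $\nu\ge3$ we have $\alpha^\infty_G(\nu,D)=\Omega(D^d)$, uniformly in $\nu$.
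\end{lemma}

\begin{proof}
Let $\cF$ be the set of targets $x=[k_1,k_2,k_3]$ with
\[
  \tfrac{D}{20}<m_1\le\tfrac{D}{15}<m_2\le\tfrac{D}{10},\qquad
  m_3=-m_1-m_2,\qquad
  \tfrac{8D}{25}<\deg k_t\le\tfrac D3 ,
\]
and, for $O(3)$, with all $l_t$ even and in $[D/5,3D/10]$. Then $\#\cF=\Theta(D^{3d-1})$, and each index occurs in $O(D^{2d-1})$ members of $\cF$. Call an index \emph{large} if $|m|>D/20$.

For $x\in\cF$ let $x^*$ be the first target in the graph with $x^*\ge x$. The multiset $x^*-x$ has degree less than $D/25$. Hence the large entries of $x^*$ are exactly $k_1,k_2,k_3$, and $x^*$ determines $x$. Consider the step that produces $x^*$.

It is not of type III. If $x^*=y-z$, then $y\ge x$ is an earlier target, contrary to the choice of $x^*$. If $x^*=y+z$, then neither summand contains $x$, so one of them has exactly one large entry. Its charge has absolute value at least $D/20-D/25>0$, so it is not a target.

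We may assume $\alpha\le D^d$. By \eqref{eq:X}, type I then accounts for at most $(\#X)^2=O(D^{2d})$ members of $\cF$. This is $o(\#\cF)$ because $d\ge2$.

In type II$^+$ the earlier target $y$ omits some $k_t$, so $\rho_{k_t}>0$, and also $\rho_+\le x^*$. In type II$^-$ we have $\rho=x^*+y\ge x$. In both cases $\rho_+$ has degree at most $2D$ and shares a large index with $x$. A multiset of degree at most $2D$ has at most $40$ large indices. Each of the at most $2\alpha$ possible vectors $\rho$ therefore accounts for $O(D^{2d-1})$ members of $\cF$. It follows that $\alpha\cdot O(D^{2d-1})\ge(1-o(1))\#\cF$, as required.
\end{proof}

\subsection{\texorpdfstring{$\TT$}{T}-Invariance: Lower Bounds}
We begin with a linear bound.

\begin{lemma}\label{lem:linear}
For all $\nu\ge3$ we have $\alpha^\infty_\TT(\nu,D)\ge M-1$.
\end{lemma}

\begin{proof}
The odd functions $f:\ZZ\to\RR$ that vanish outside $[-M,M]$ form a space of dimension $M$. Call a node $u$ \emph{consistent} with $f$ if $\sum_mu_mf(m)=f(\chi(u))$. The node $0$ and the inputs are always consistent. If a target $x=u\pm v$ is formed from consistent nodes, then $\chi(u)=\mp\chi(v)$, so
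\[
  \sum_mx_mf(m)=f(\chi(u))\pm f(\chi(v))=0,
\]
and $x$ is consistent too.

Requiring the auxiliary nodes to be consistent imposes $\alpha$ linear conditions on $f$. By induction, these make all nodes consistent. The targets $[a,1,-a-1]$ with $1\le a<M$ then force $f(a+1)=f(a)+f(1)$, which leaves a space of dimension at most one. Hence $M-\alpha\le1$.
\end{proof}

The remaining bounds use targets of the highest order.

\begin{lemma}\label{lem:top}
Let $G=\TT$, and let $x$ be a target of order exactly $\nu$ with one negative entry and $\nu-1$ distinct positive entries. The step that produces $x$ is not of type III. If it is of type II$^+$, then $\rho$ has at least two positive coordinates, and all its positive coordinates lie in the support of $x$. If it is of type II$^-$, then $\rho\ge x$ and $|\rho|\le2\nu$.
\end{lemma}

\begin{proof}
Since $x$ is independent, $x\ne y+z$. Since $|y|\le\nu$, also $x\ne y-z$. The assertion about type II$^-$ follows from $\rho=x+y$.

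In type II$^+$ we have $\rho=x-y\ne0$, so $\rho_+\le x$ and $|\rho_+|\ge|\rho_-|$. In particular $|\rho_+|\ge1$. Suppose that $\rho_+=[m]$. Then $m\ne0$, and $\rho_-$ has charge $m$ and order at most one. This gives $\rho_-=[m]$, which is impossible. So $|\rho_+|\ge2$, and the entries of $\rho_+$ are distinct because those of $x$ are.
\end{proof}

\begin{lemma}
For all $\nu\ge4$ we have $\alpha^\infty_\TT(\nu,D)=\Omega(D+D^2/\nu^3)$, uniformly in $\nu$.
\end{lemma}

\begin{proof}
Put $q=\nu-1\ge3$ and $L=\lfloor M/q\rfloor$. If $L<16q^2$, then $D^2/\nu^3=O(D)$ and Lemma~\ref{lem:linear} suffices. Assume $L\ge16q^2$. We show that
\begin{equation}\label{eq:goal}
  \#X>\gamma L^2/q,\qquad\gamma:=2^{-18}.
\end{equation}
This is enough, since $L\ge M/(2q)$, and since $\#X=O(\alpha)$ by \eqref{eq:X} and Lemma~\ref{lem:linear}. Suppose that \eqref{eq:goal} fails.

For each $\rho\in X$ with at least two positive coordinates, choose two of them and join them by an edge. This defines a graph $\Gamma$ on $\ZZ$ with at most $\#X$ edges. At least $L/2$ integers in $[1,L]$ have degree at most
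\[
  \delta:=4\,\#X/L\le4\gamma L/q
\]
in $\Gamma$. Among them, choose greedily a set $S_0$ of $q-3$ pairwise non-adjacent vertices. This set and its neighbours comprise at most $q(\delta+1)\le L/8$ vertices. From the remaining vertices of degree at most $\delta$ in $[1,L]$, choose disjoint sets $I_1,I_2,I_3$, each of size $h:=\lfloor L/8\rfloor\ge L/16$.

For $(a,b,c)\in I_1\times I_2\times I_3$, let $x_{abc}$ consist of $S_0\cup\{a,b,c\}$ and the negative of the sum of these numbers. It has order $\nu$ and degree at most $2qL\le D$, so it is a target to which Lemma~\ref{lem:top} applies. We count these $h^3$ targets by the type of step that produces them.

\emph{Type I.} For $u\in X$ let $u^{(j)}\in\RR^{I_j}$ be the restriction of $u$ to $I_j$. If $x_{abc}=u-v$, then
\[
  e_a\otimes e_b\otimes e_c=(u^{(1)}-v^{(1)})\otimes(u^{(2)}-v^{(2)})\otimes(u^{(3)}-v^{(3)}),
\]
where $e_a,e_b,e_c$ are unit vectors. In each of the eight terms of the expansion, two factors come from the same element of $X$. Hence this tensor lies in
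\[
  \sum_{u\in X}\Big(u^{(1)}\otimes u^{(2)}\otimes\RR^{I_3}+u^{(1)}\otimes\RR^{I_2}\otimes u^{(3)}+\RR^{I_1}\otimes u^{(2)}\otimes u^{(3)}\Big).
\]
This space has dimension at most $3h\,\#X$, and the tensors $e_a\otimes e_b\otimes e_c$ are linearly independent. So at most $3h\,\#X\le\gamma L^3$ of the targets have type I.

\emph{Type II$^+$.} Here the support of $x_{abc}$ contains an edge of $\Gamma$. If the edge meets $S_0$, its other end is the negative entry. This restricts $a+b+c$ to at most $(q-3)\delta$ values, each of which is attained by at most $h^2$ triples. Otherwise the edge meets $\{a,b,c\}$. There are at most $3h\delta$ choices for this endpoint and its neighbour. The neighbour fixes one of the other two variables or their sum, which leaves at most $h$ triples. In total there are at most $q\delta h^2\le4\gamma L^3$ such targets.

\emph{Type II$^-$.} Here $a,b,c$ lie in the support of $\rho$, which has size at most $2\nu\le3q$. Since $q^2\le L$, this accounts for at most $27q^3\,\#X\le27\gamma L^3$ targets.

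Adding the three counts gives $2^{-12}L^3\le h^3\le32\gamma L^3=2^{-13}L^3$, a contradiction.
\end{proof}

At $\nu=3$ only two entries can be varied freely, so the tensor argument is not available. The next lemma replaces it, and it is the source of the logarithm. Its first step is the standard ball-growing argument; cf.\ \cite{Awerbuch}.

\begin{lemma}\label{lem:triples}
Let $X$ be a finite non-empty set of integer vectors. Let $\cF\subset X-X$ be a set of vectors whose supports have exactly three elements and pairwise share at most one element. Then
\[
  \#\cF\le300\,\#X\,\log_2(2\,\#X).
\]
\end{lemma}

\begin{proof}
Put $N=\#X$ and $\#\cF=\lambda N$, and assume $\lambda>0$. For each $x\in\cF$ choose $u,v\in X$ with $x=u-v$ and join them. This gives a simple graph on $X$ with $\lambda N$ edges. Each edge changes exactly three coordinates, and no pair of coordinates is changed by two different edges.

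\emph{Localisation.} A graph with at least $\lambda$ edges per vertex has a non-empty subgraph of minimum degree at least $\lambda$, obtained by repeatedly deleting vertices of smaller degree. In such a subgraph, let $\mathcal N_r$ be the ball of radius $r$ about some vertex $o$. There is an $r\le\log_2N$ with $\#\mathcal N_{r+1}\le2\,\#\mathcal N_r$. The set $\mathcal N_{r+1}$ then spans at least $\lambda\,\#\mathcal N_r/2\ge\lambda\,\#\mathcal N_{r+1}/4$ edges. It therefore contains a non-empty subgraph $H$ of minimum degree at least $\delta:=\lambda/4$.

Translate all vectors so that $o=0$. Every vertex of $H$ now has a support of size at most $w:=3\log_2(2N)$. Let $N'$ be the number of vertices of $H$.

\emph{Counting pairs.} A coordinate changed by an edge of $H$ is non-zero at one of its endpoints at least. So some endpoint $u$ has two of the three changed coordinates, say $a$ and $b$, in its support. Assign $u$ and the pair $\{a,b\}$ to the edge. Different edges receive different pairs.

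Call a coordinate \emph{heavy} at $u$ if it is changed by more than a quarter of the edges of $H$ at $u$. At most $12$ coordinates are heavy at $u$. Hence at most $12wN'$ edges have a pair containing a coordinate that is heavy at the assigned endpoint.

For any other edge, at least half of the neighbours of $u$ agree with $u$ in both $a$ and $b$. Its pair thus lies in the supports of at least $\delta/2$ vertices of $H$. Each support contains at most $w^2/2$ pairs, so there are at most $w^2N'/\delta$ such edges.

Since $H$ has at least $\delta N'/2$ edges, we obtain
\[
  \frac\delta2\le12w+\frac{w^2}{\delta}.
\]
This forces $\delta<25w$, that is, $\lambda<300\log_2(2N)$.
\end{proof}

\begin{lemma}
We have $\alpha^\infty_\TT(3,D)=\Omega(D^2/\log D)$.
\end{lemma}

\begin{proof}
Let $h=\lfloor M/3\rfloor$ and consider the $h^2$ targets $[a,b,-a-b]$ with $1\le a\le h<b\le2h$. Any two entries determine the third, so the supports of these targets pairwise share at most one element.

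By Lemma~\ref{lem:top}, none of them is produced by a step of type III. By the same lemma, each $\rho\in X$ accounts for at most one of them in type II$^+$ and for at most $\binom63=20$ in type II$^-$. Lemma~\ref{lem:triples} bounds the number of type I. Hence
\[
  h^2\le21\,\#X+300\,\#X\,\log_2(2\,\#X).
\]
This gives $\#X=\Omega(D^2/\log D)$, and the claim follows from \eqref{eq:X}.
\end{proof}

All upper and lower bounds of Theorem~\ref{th:main} are now established.

\end{document}
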